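# Counting Principal Components Takes as Much Memory as Storing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of determining how many eigenvalues of a $d\times d$ covariance matrix lie above a known spectral gap, from a stream of Gaussian samples. Streaming PCA algorithms use $\mathcal O(kd)$ memory, which is usually justified by the size of their output. We show that about this much memory is needed even when the output is one bit. If the gap is $\theta$, a batch algorithm can decide whether the count is $k-1$ or $k$ from $\mathcal O(d/\theta^2)$ samples. We prove that any algorithm with $s$ bits of memory and $p$ passes needs $\Omega(kd/(ps\log d))$ times as many samples, for every $k\le d/100$ and every $\theta$ below a fixed inverse power of $d$. A block-wise algorithm matches this tradeoff up to logarithmic factors once $s$ is at least nearly linear in $d$. The lower bound extends to estimating the $k$-th eigenvalue, the eigengap, or a single principal component specified by its index.

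## 1 Introduction

Principal component analysis (PCA) summarizes data in $\mathbb R^d$ by the leading $k$ eigenvectors of their covariance matrix. When the data arrive in a stream and $d$ is large, this matrix cannot be stored. Two families of algorithms work in $\mathcal O(kd)$ memory instead: stochastic gradient methods (Oja and Karhunen, 1985) and block power methods (Mitliagkas et al., 2013; Hardt and Price, 2014). Li, Lin and Lu (2016) strengthened and compared the two families. Sharper guarantees followed (Jain et al., 2016; Allen-Zhu and Li, 2017; Huang et al., 2021; Pham et al., 2026).

Li, Lin and Lu motivate the memory budget by the size of the solution. Yet both of their algorithms need some much smaller objects before they can start. They need an index $k$ at which the spectrum has a gap, and they need $\lambda_k$ and $\lambda_{k+1}$ to set the learning rate or the block sizes. Output size says nothing about the cost of finding these numbers, and there are reasons to expect it to be low. One can test whether a streamed matrix has rank at least $k$ with $\tilde{\mathcal O}(k^2)$ bits (Clarkson and Woodruff, 2009). One can also approximate the number of eigenvalues above a threshold with a few random probe vectors (Di Napoli et al., 2016). This paper asks whether $kd$ is only the cost of writing the answer down, or is already the cost of learning what $k$ is.

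Existing lower bounds do not decide this. Those of Boutsidis et al. (2016) and Price and Xun (2024) concern worst-case inputs and algorithms that output vectors. For independent samples, memory–sample tradeoffs are known for sparse PCA and correlation detection (Shamir, 2014; Dagan and Shamir, 2018; Garg et al., 2026), tensor PCA (Dudeja and Hsu, 2022), and non-Gaussian component analysis (Pensia et al., 2026). In those problems a small memory cannot find the hidden structure at all. In ours, the power method finds directions in the principal subspace with $\tilde{\mathcal O}(d)$ bits, under both hypotheses. Bounds that grow with $k$ are known for matrix–vector queries (Simchowitz et al., 2018; Sun et al., 2019), but they do not constrain general streaming algorithms.

The closest earlier work is by Zhang, Wainwright and Jordan (2015). They count the large eigenvalues of a distributed matrix to within about $\sqrt k$ using $\tilde{\mathcal O}(d)$ bits per machine, prove an $\Omega(d)$ lower bound, and leave open whether higher accuracy costs randomized protocols more. We answer the streaming analogue of their question for exact counting.

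In Section 3 we prove that
$$\text{samples}\times\text{passes}\times\text{memory}\ \ge\ \Omega\!\left(\frac{kd}{\log d}\cdot\frac d{\theta^2}\right)$$
for all algorithms, provided that the gap $\theta$ is polynomially small in $d$. To our knowledge this is the first such lower bound for a one-bit question about PCA that scales as $kd$. The main step shows that the likelihood of the algorithm's memory states is, up to a constant factor, log-convex in the number of components. In Section 4 we combine known tools to show that the bound is tight.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. Throughout, $d$ exceeds a universal constant, and $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters and in the algorithm. A tilde hides powers of $\log(d/\theta)$.

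**Assumption 1.** The samples $\mathbf x_1,\dots,\mathbf x_n$ are drawn independently from $\mathcal N(0,A)$. For a known $\theta\in(0,1]$ and some $j$, the matrix $A$ has $j$ eigenvalues in $[1+\theta,1+3\theta]$ and all others in $[1-\theta/10,1+\theta/10]$. We call $j$ the *count* of $A$.

An algorithm reads the samples in order $p$ times and keeps $s$ bits between consecutive samples. Its update may be any function of its state, the sample, the time, and a free read-only random string. Its output is a function of the final state and that string.

We rely on three standard results.

**Lemma 1** (Davidson and Szarek, 2001). Let $G$ be a standard Gaussian $d\times j$ matrix with $j\le d$. With probability at least $1-2e^{-y^2/2}$, its singular values are within $\sqrt j+y$ of $\sqrt d$. A standard Gaussian element $W$ of $\mathbb S$ satisfies $\|W\|\le2\sqrt d$ with probability $1-o(1)$.

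In particular, the empirical covariance of $b\ge d$ samples is within $\mathcal O(\sqrt{d/b})$ of $A$ in spectral norm, both in root mean square and with probability $1-e^{-d}$. So with unrestricted memory, $\mathcal O(d/\theta^2)$ samples determine the count.

**Lemma 2** (see Bobkov and Ledoux, 2000). Let $\pi\propto e^{-U}$ be a probability measure on a convex body, where $U(g)-a\|g\|^2/2$ is convex and $a>0$. Then
$$\operatorname{Var}_\pi f\le\frac1a\,\mathbb E_\pi\|\nabla f\|^2,\qquad \mathrm{KL}(\nu\|\pi)\le\frac1{2a}\,\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2 .$$
Moreover, $\pi(f>\mathbb E_\pi f+y)\le e^{-ay^2/(2\ell^2)}$ for every $\ell$-Lipschitz $f$.

**Lemma 3** (a consequence of Lieb's theorem; Tropp, 2012). For a fixed symmetric $H$ and a bounded random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$.

## 3 The Memory Needed for Counting

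Our main result is the following, which we prove in Subsection 3.1.

**Theorem 1.** There is a universal $c>0$ with the following property. Let $1\le k\le d/100$, $\theta\le d^{-30}$ and $ps\le kd$. Suppose that an algorithm with $n$ samples, $p$ passes and $s$ bits outputs the count with probability at least $3/5$ for every $A$ of count $k-1$ or $k$. Then
$$n\ \ge\ c\cdot\frac{kd}{ps\log d}\cdot\frac d{\theta^2}.\tag{1}$$

Thus a one-pass algorithm that stays within logarithmic factors of the batch sample size needs $\tilde\Omega(kd)$ bits. The theorem carries over to other tasks with small outputs.

**Corollary 1.** Take the parameters of Theorem 1 and require success probability $2/3$.

1. Bound (1) holds for estimating $\lambda_k$, or $\lambda_k-\lambda_{k+1}$, to within $\theta/3$.
2. Bound (1) holds for finding the $(k+1)$-th eigenvector of a Gaussian covariance in dimension $d+2$ to within an angle less than $\pi/4$, even if its eigenvalue is at least $0.3\theta$ from all others.
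3. Counting the eigenvalues of the *empirical* covariance matrix that lie above a promised gap requires $ps\ge\Omega(kd/\log d)$ on some inputs with $\operatorname{poly}(d)$ rows.

*Proof.* For the first part, count $k$ gives $\lambda_k\ge1+\theta$ and $\lambda_k-\lambda_{k+1}\ge0.9\theta$. Count $k-1$ gives $\lambda_k\le1+0.1\theta$ and $\lambda_k-\lambda_{k+1}\le0.2\theta$.

For the second, use the random string to append two independent coordinates of variances $1+0.7\theta$ and $1+0.4\theta$. The $(k+1)$-th eigenvector is the first new axis if the count is $k$, and the second otherwise.

For the third, take $\theta=d^{-30}$ and $n=\mathcal O(d/\theta^2)$ large enough that, with probability $1-o(1)$, the empirical eigenvalues are within $\theta/10$ of the true ones. ∎

### 3.1 Proof of Theorem 1

Set $\beta=2\theta/\sqrt d$, $w=1/40$, $\kappa=w^{-2}$ and $r=\lfloor k/2\rfloor$. For $g\in\mathbb R^d$, let $Y(g)=gg^\top/\sqrt d$. The *prior with $j$ columns* is
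$$A=I+\beta(Z+wW),\qquad Z=Y(g_1)+\dots+Y(g_j),$$
where the $g_i\in\mathbb R^d$ and $W\in\mathbb S$ are independent standard Gaussians. For $j\le k$, Lemma 1 and Weyl's inequality show that $A$ satisfies Assumption 1 with count $j$ with probability $1-o(1)$. On the negligible event that $A$ is not positive definite, draw the samples arbitrarily. We will compare three priors, with $k-1$, $k$ and $k+1$ columns.

Let $C_1=20e^{9\kappa}$ and $\delta=1/(8C_1)$, and suppose that (1) fails. Pad the stream with ignored samples so that its length is a multiple of $B=d^4$. Run the algorithm on a constant number of independent streams from the same distribution and take a majority vote, so that the error is at most $\delta/2$ for each admissible $A$. Then fix the random string so that the errors under the priors with $k-1$ and $k$ columns sum to at most $\delta+o(1)$.

Let $n'$ be the total number of samples, and let $\eta_0>0$ be a small constant chosen below. If $c$ is small enough, then
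$$\beta^2n'ps\ \le\ m:=\eta_0\,kd/\log d.\tag{2}$$
Divide the samples into $J=n'/B$ blocks. The *transcript* $\tau$ lists the memory state after every reading of every block, and it determines the answer. Write $\Pr_Z$ for its law given $Z$, averaged over $W$.

Our first lemma, proved in Appendix A, says that the log-likelihood of a transcript is essentially quadratic in $Z$. It also says that the gradient has small spectral norm once $r$ directions are removed. These are the directions on which the algorithm spent the most effort.

**Lemma 4.** There is a set $\mathcal T$ of transcripts and, for each $\tau\in\mathcal T$,

- a number $R_0(\tau)>0$ and a matrix $u_\tau\in\mathbb S$,
- a self-adjoint operator $K_\tau$ on $\mathbb S$ with $0\preceq K_\tau\preceq\kappa I$ and $\operatorname{tr}K_\tau\le4000m$,
- an $r$-dimensional subspace $V_\tau\subset\mathbb R^d$, with $\Pi_\tau$ denoting the projector onto $V_\tau^\perp$,

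such that the following holds. Define
$$R_Z(\tau)=R_0(\tau)\exp\big(\langle u_\tau,Z\rangle-\tfrac12\langle Z,K_\tau Z\rangle\big)$$
on $\mathcal T$, and $R_Z(\tau)=0$ elsewhere. Then for every $\|Z\|_F\le d$ and every set $\mathcal E$ of transcripts,
$$\Pr\nolimits_Z[\mathcal E]-0.02\ \le\ R_Z(\mathcal E)\ \le\ \Pr\nolimits_Z[\mathcal E]+o(1),\tag{3}$$
$$\sum_{\tau\in\mathcal T} R_Z(\tau)\,\|\Pi_\tau(u_\tau-K_\tau Z)\Pi_\tau\|^2\ \le\ C_2\eta_0d,\tag{4}$$
where $C_2$ is universal and does not depend on $\eta_0$.

It is natural to reveal all columns but one and argue that the last column cannot be detected. This fails when $k\ll d$, because a direction found by the power method overlaps every column. We therefore choose the last column *after seeing the transcript*, so that it is orthogonal to $V_\tau$.

The next lemma, proved in Appendix B, shows that this choice costs only a constant factor. The decomposition in it is classical, and Braverman et al. (2020) used it for query lower bounds.

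**Lemma 5.** Fix an $r$-dimensional subspace $V$ and $j\ge r$. Under the prior with $j$ columns, $Z$ has the law of $HH^\top/\sqrt d$, where, in a basis adapted to $V\oplus V^\perp$,
$$H=\begin{pmatrix}T^{1/2}&0\\ \Xi&G\end{pmatrix}.$$
Here $T,\Xi,G$ are independent, $T$ has the $r\times r$ Wishart density $f_j$ with $j$ degrees of freedom, and $\Xi,G$ are standard Gaussian with $r$ and $j-r$ columns. Moreover, $f_k^2\le5f_{k-1}f_{k+1}$ pointwise. (If $r=0$, take $f_j=1$.)

The key lemma, proved in Appendix C, compares the effect of inserting one Gaussian column with that of inserting two.

**Lemma 6.** There is a universal $\eta>0$ with the following property. Let $\Pi$ be the projector onto a subspace of $\mathbb R^d$, and let $\gamma$ be the standard Gaussian measure on that subspace conditioned on $\|g\|\le2\sqrt d$. Let $N_0\in\mathbb S$, $0\preceq K\preceq\kappa I$ and $\operatorname{tr}K\le\eta d^2$. Define $\psi(Y)=\langle N_0,Y\rangle-\frac12\langle Y,KY\rangle$ and
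$$z_1=\int e^{\psi(Y(g))}\,d\gamma(g),\qquad z_2=\iint e^{\psi(Y(g)+Y(g'))}\,d\gamma(g)\,d\gamma(g'),\qquad d\nu=\frac{e^{\psi(Y(g))}}{z_1}\,d\gamma .$$
If $\mathbb E_\nu\|\Pi(N_0-KY(g))\Pi\|^2\le\eta d$, then $z_1^2\le4e^{9\kappa}z_2$.

We now combine the lemmas. For $\tau\in\mathcal T$, apply Lemma 5 with $V=V_\tau$. Let $\omega=(T,\Xi,G)$, where $G$ has $k-1-r$ columns, and let $Z_0=HH^\top/\sqrt d$ be the resulting matrix. For $i=0,1,2$, define
$$\mu_i(\tau,\omega)=f_{k-1+i}(T)\,\mathbf 1\{\|Z_0\|_F\le d/2\}\;\mathbb E\Big[R_{Z_0+Y(g_1)+\dots+Y(g_i)}(\tau)\prod_{l\le i}\mathbf 1\{\|g_l\|\le2\sqrt d\}\Big],$$
where the $g_l$ are independent standard Gaussians in $V_\tau^\perp$. We view $\mu_i$ as a density with respect to counting measure in $\tau$, Lebesgue measure in $T$, and Gaussian measure in $(\Xi,G)$.

For each fixed $\tau$, if $T$ has density $f_{k-1+i}$, then $Z=Z_0+\sum_{l\le i}Y(g_l)$ follows the prior with $k-1+i$ columns. The indicators force $\|Z\|_F\le d$. Conversely, they all equal one when $\|Z\|\le4\sqrt d$, since $0\preceq Z_0\preceq Z$, $Y(g_l)\preceq Z$, and $Z_0$ has rank at most $d/100$. Hence, for every set $\mathcal E$ of transcripts,
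$$\mathbb E\big[R_Z(\mathcal E);\,\|Z\|\le4\sqrt d\big]\ \le\ \mu_i(\mathcal E)\ \le\ \mathbb E\big[R_Z(\mathcal E);\,\|Z\|_F\le d\big],$$
with expectations under that prior. Let $\mathcal E$ be the set of transcripts whose answer is $k$. By (3),
$$\mu_0(\mathcal E)\le\delta+o(1),\qquad\mu_1(\mathcal E)\ge0.9,\qquad\mu_2(\mathcal E)\le1+o(1).\tag{5}$$

Next, fix $(\tau,\omega)$, and take $\Pi=\Pi_\tau$, $K=K_\tau$ and $N_0=u_\tau-K_\tau Z_0$ in Lemma 6. Then $R_{Z_0+Y}(\tau)=R_{Z_0}(\tau)e^{\psi(Y)}$. Let
$$F(\tau,\omega)=\mathbb E_\nu\|\Pi(N_0-KY(g))\Pi\|^2,$$
and call $(\tau,\omega)$ *good* if $F\le\eta d$. The same change of variables, together with (4), gives $\int F\mu_1\le C_2\eta_0d$.

Choose $\eta_0$ so small that $4000m\le\eta d^2$ and $C_2\eta_0\le0.4\eta$. By Markov's inequality, the pairs that are not good have $\mu_1$-mass at most $0.4$. On good pairs, Lemmas 5 and 6 give
$$\mu_1^2\ \le\ C_1\,\mu_0\,\mu_2 ,$$
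since the probability of $\|g\|\le2\sqrt d$ appears squared on both sides. By (5) and the Cauchy–Schwarz inequality,
$$\frac14\ \le\ \mu_1(\mathcal E\cap\text{good})^2\ \le\ C_1\,\mu_0(\mathcal E)\,\mu_2(\mathcal E)\ \le\ \frac18+o(1).$$
This contradiction proves Theorem 1. ∎

## 4 Block-Wise Counting

In this section we show that Theorem 1 is tight. We apply the trace estimator of Hutchinson (1989) to an approximate spectral projector, as do Zhang et al. (2015) and Di Napoli et al. (2016). The projector comes from the series for the sign function used by Frostig et al. (2016), and each matrix product is a step of the block power method.

Let $L=\lceil C\log d\rceil$ and $b=\lceil CL^8d/\theta^2\rceil$ for a large constant $C$, and let $c_j=\binom{2j}j4^{-j}$. The operation $\mathrm{Step}(a)$ reads the next $b$ samples and returns $Xa$, where
$$X=\frac1{3\theta}\Big(\frac1b\sum\mathbf x\mathbf x^\top-(1+\theta/2)I\Big).$$
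It does so by accumulating $\mathbf x(\mathbf x^\top a)$, without forming $X$.

> **Algorithm 1: one probe**
>
> 1. Draw $y$ uniformly from $\{-1,1\}^d$ and set $z\leftarrow y$.
> 2. Repeat $L$ times:
>    - Set $a\leftarrow\mathrm{Step}(z)$ and $t\leftarrow a$.
>    - For $j=1,\dots,L-1$, set $a\leftarrow a-\mathrm{Step}(\mathrm{Step}(a))$ and $t\leftarrow t+c_ja$.
>    - Set $z\leftarrow(z+t)/2$.
> 3. Return $y^\top z$.

**Theorem 2.** There is an $s_0\le\mathcal O(d\log^2(d/\theta))$ such that, for all $s\ge s_0$, $p\ge1$ and $\theta\in(0,1]$, any count at most $k$ can be found with probability $2/3$ using $s$ bits, $p$ passes and
$$n\le\mathcal O\Big(\Big(1+\frac{ks_0}{ps}\Big)\frac d{\theta^2}\log^{10}d\Big)$$
samples.

Table 1 summarizes the two theorems. Its last row uses a single probe, and shows that the factor $k$ is the cost of exactness.

| Task | Resources | Samples |
|---|---|---|
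| exact count | unrestricted | $\mathcal O(d/\theta^2)$ |
| exact count | $s\ge s_0$, $\ ps\le kd$ | $\tilde\Theta\big(kd^2/(ps\,\theta^2)\big)$ |
| exact count | one pass, $s_0$ bits | $\tilde\Theta(kd/\theta^2)$ |
| count to within $\mathcal O(\sqrt k)$ | one pass, $s_0$ bits | $\tilde{\mathcal O}(d/\theta^2)$ |

*Table 1: Sample complexity for $s_0/d\le k\le d/100$ and $\theta\le d^{-30}$.*

### 4.1 Proof of Theorem 2

Let $P$ project onto the eigenvectors being counted. For a random matrix, write $\|X\|_{*}=(\mathbb E\|X\|^2)^{1/2}$. This norm is submultiplicative over independent factors.

A probe returns $y^\top My$, where $M=F_L\cdots F_1$ and the $F_l$ are independent copies of
$$F=\tfrac12I+\tfrac12\sum_{j=0}^{L-1}c_j(I-X_{2j+1}X_{2j})\cdots(I-X_3X_2)X_1 .$$
The eigenvalues of $\mathbb EX$ lie in $[1/6,5/6]$ on the range of $P$, and in $[-1/5,-2/15]$ on its complement. Since $\operatorname{sign}x=x\sum_{j\ge0}c_j(1-x^2)^j$ and $c_j\le1$, we have $\|\mathbb EF-P\|\le d^{-3}$. Therefore $\mathbb E\operatorname{tr}M=\operatorname{tr}P+o(1)$.

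Our choice of $b$ gives $\|X-\mathbb EX\|_*\le L^{-4}$. Each product in $F$ then deviates from its mean by at most $(1+3L^{-4})^L-1$, so $\|F-P\|_*\le1/L$. Horn's inequality for the singular values $\sigma_j$ of a product states that $\|M\|_F^2\le\sum_j\prod_l\sigma_j(F_l)^2$. With independence and Weyl's inequality, it gives
$$\mathbb E\|M\|_F^2\le k(1+1/L)^{2L}+dL^{-2L}\le9k .$$

The matrix $M$ depends on each of its fewer than $2L^2$ blocks through a single term $UX_iV$. Here $U$ depends only on later blocks, $V$ only on earlier ones, and $\|U\|_*\|V\|_*\le\mathcal O(L)$. For a fixed matrix $E$, we have $\operatorname{Var}\operatorname{tr}(X_iE)\le\mathcal O(\|E\|_F^2/(b\theta^2))$. The Efron–Stein inequality yields
$$\operatorname{Var}\operatorname{tr}M\le\mathcal O\big(L^4d/(b\theta^2)\big)=o(1).$$

Given $M$, a probe has mean $\operatorname{tr}M$ and variance at most $2\|M\|_F^2$. Run $q$ independent probes on each of $h$ disjoint segments of the stream. Their average has variance at most $18k/(qh)+o(1)$. By Chebyshev's inequality, rounding it gives $\operatorname{tr}P$ with probability at least $0.9$ once $qh\ge1000k$.

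It remains to count bits. A probe holds a constant number of vectors. With probability $1-o(1)$, every $\|X_i\|\le1$ and every sample has norm at most $dn$. Stored numbers, and the amplification of rounding errors, are then at most $2^{\mathcal O(L^2)}\operatorname{poly}(d/\theta)$. So $\mathcal O(\log^2(d/\theta))$ bits per number make the total rounding error $o(1)$, and a probe fits in $s_0$ bits. Over $p$ passes we can run $q=p\lfloor s/s_0\rfloor$ probes on each segment, capped at $1000k$. Taking $h=\lceil1000k/q\rceil$ segments of $2L^2b$ samples proves the theorem. ∎

## 5 Conclusion

For small eigengaps, we have determined the tradeoff between samples, passes and memory for counting principal components, up to logarithmic factors. At the batch sample size, a one-pass algorithm needs essentially as much memory to learn $k$, or the eigengap at $k$, as to store the whole principal subspace.

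Our lower bound leaves two cases open. First, it requires $\theta\le d^{-30}$. We did not optimize the exponent, but Lemma 4 needs each block to carry little information, so a constant gap calls for a further idea. Second, our instances let the noise eigenvalues vary by $\theta/10$. We do not prove the bound when they are all equal.

## A Proof of Lemma 4

Write $A=I+\beta\Theta$, and let $P_0$ and $\mathbb E_0$ refer to $\Theta=0$. Set $\rho=d^5$ and $\alpha=3\beta Bd$. By (2) we have $pJ\le d^2/(\beta^2B)$. Since $\theta\le d^{-30}$,
$$\alpha\rho=o(1),\qquad pJ(\alpha\rho)^3\le27\beta d^{28}=o(1).\tag{6}$$
In A.1–A.3 we fix $\Theta$ with $\|\Theta\|_F\le\rho$.

### A.1 The likelihood of a transcript

Let $\phi_0(\mathbf x)=\frac12(\mathbf x\mathbf x^\top-I)$ and
$$\phi(\mathbf x)=\tfrac12(\mathbf x\mathbf x^\top-\zeta I)\,\mathbf 1\{\|\mathbf x\|\le2\sqrt d\},$$
where $\zeta=1-e^{-\Omega(d)}$ makes $\mathbb E_0\phi=0$. Then $\|\phi\|_F\le3d$, $\mathbb E_0\|\phi-\phi_0\|_F^2\le e^{-\Omega(d)}$, and $\mathbb E_0\langle E,\phi\rangle^2\le\|E\|_F^2$ for all $E\in\mathbb S$.

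Let $\Phi_j$ be the sum of $\phi$ over block $j$. Let $P_\Theta$ be the law under which the blocks are independent, with densities $1+\beta\langle\Theta,\Phi_j\rangle\in[1/2,2]$ relative to $P_0$.

The true likelihood ratio $D$ of one block satisfies
$$\mathbb E_0\Big(D-1-\beta\sum\langle\Theta,\phi_0(\mathbf x)\rangle\Big)^2=\det(I-\beta^2\Theta^2)^{-B/2}-1-\tfrac12B\beta^2\|\Theta\|_F^2\le\mathcal O\big((B\beta^2\rho^2)^2\big).$$
Replacing $\phi_0$ by $\phi$ adds a term $B\beta^2\rho^2e^{-\Omega(d)}$. Bounding KL divergence by $\chi^2$ divergence in each block, the KL divergence of the true law from $P_\Theta$ is at most $\mathcal O(\beta^2d^{26})+d^{12}e^{-\Omega(d)}$. So the two laws are $o(1)$ apart in total variation.

Number the block readings $i=1,\dots,pJ$. Each recorded state is a function of the earlier states and one block. Hence the inputs that produce a given prefix $\tau_{\le i}$ form a product set over the blocks. Define
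$$a_j^{(i)}=\beta\,\mathbb E_0[\Phi_j\mid\tau_{\le i}],\qquad\text{so that }\|a_j^{(i)}\|_F\le\alpha .$$
By the product structure,
$$P_\Theta(\tau_{\le i})=P_0(\tau_{\le i})\prod_j\big(1+\langle a_j^{(i)},\Theta\rangle\big).\tag{7}$$
At reading $i$, only the matrix of the block being read changes. Call its increment $\Delta_i$. Let $a_j$ be the final values, and put
$$v=\sum_ja_j,\qquad\mathcal C=\sum_ja_j\otimes a_j,\qquad S=\sum_i\Delta_i^2 .$$
Here $\mathcal C$ is an operator on $\mathbb S$, while $S$ is a $d\times d$ matrix. All three depend only on $\tau$. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, (6) and (7) give, uniformly in $\tau$,
$$Q_\Theta(\tau):=P_0(\tau)\exp\big(\langle v,\Theta\rangle-\tfrac12\langle\Theta,\mathcal C\Theta\rangle\big)=(1+o(1))P_\Theta(\tau).\tag{8}$$

### A.2 Using the memory bound

This step adapts the bound on the Fisher information of quantized samples in Barnes et al. (2020).

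Fix all blocks except block $j$, and let $\sigma=ps$. The prefixes of the transcript induce successively finer partitions of the values of block $j$, ending with at most $2^\sigma$ cells. The matrix $a_j^{(i)}$ is the $P_0$-average of $\beta\Phi_j$ over the current cell.

Let $t=\sqrt{\sigma/B}$, which is at most $1/(3d)$. For $\|E\|_F=1$ we have $\mathbb E_0e^{t\langle E,\Phi_j\rangle}\le e^{Bt^2}$. On a final cell of probability $\pi$, Jensen's inequality therefore gives
$$\|a_j\|_F\le\beta\sqrt{B\sigma}\,\big(1+\sigma^{-1}\log(1/\pi)\big).$$
The cells with $\log(1/\pi)>\sigma+y$ have total probability at most $e^{-y}$. Thus $\mathbb E_0\|a_j\|_F^2\le10\beta^2B\sigma$.

By orthogonality of martingale increments, the same bound holds for the sum of $\|\Delta_i\|_F^2$ over the readings of block $j$. Under $P_\Theta$, block $j$ is independent of the others and has density at most $2$. Summing over $j$ and using (2),
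$$\mathbb E_\Theta\operatorname{tr}\mathcal C\le20m,\qquad\mathbb E_\Theta\operatorname{tr}S\le20m.\tag{9}$$

### A.3 The gradient outside $r$ directions

The gradient in $\Theta$ of the logarithm of (7) is
$$N^{(i)}=\sum_j\frac{a_j^{(i)}}{1+\langle a_j^{(i)},\Theta\rangle}.$$
The product in (7) is a $P_0$-martingale for every $\Theta$, and so is its gradient. Hence $N^{(i)}$ is a $P_\Theta$-martingale starting at zero. Let $\xi_i$ be its increments and $N$ its final value. We have $\|\xi_i-\Delta_i\|_F\le4\alpha^2\rho$, so (6) gives
$$\sum_i\xi_i^2\preceq2S+I,\qquad\|N-(v-\mathcal C\Theta)\|_F\le2J\alpha^3\rho^2\le1.\tag{10}$$

Among the transcripts with $P_0(\tau)>0$, define
$$\mathcal T=\{\tau:\ \operatorname{tr}S+\operatorname{tr}\mathcal C\le4000m,\ \ \|v\|_F\le d^4\}.$$
By (9) and (10), $\mathbb E_\Theta\|N\|_F^2\le40m+d$ and $\|v\|_F\le\|N\|_F+\|\Theta\|_F\operatorname{tr}\mathcal C+1$. Markov's inequality gives
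$$P_\Theta(\mathcal T)\ge0.99-o(1)\qquad\text{whenever }\|\Theta\|_F\le2d.\tag{11}$$

Let $V_\tau$ be spanned by the top $r$ eigenvectors of $S$. On $\mathcal T$,
$$\|\Pi_\tau S\Pi_\tau\|\le\frac{\operatorname{tr}S}{r+1}\le\frac{8000m}k .$$
Since $V_\tau$ depends on the whole transcript, we use a self-normalized bound that covers all subspaces at once (compare Howard et al., 2020).

Now let $t=\sqrt{k\log d/m}$, so that $\|t\xi_i\|\le1/2$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ implies
$$\mathbb E_\Theta\big[e^{\pm t\xi_i-t^2\xi_i^2}\,\big|\,\tau_{<i}\big]\preceq I .$$
Applying Lemma 3 at each step gives $\mathbb E_\Theta\operatorname{tr}\exp(\pm tN-t^2\sum_i\xi_i^2)\le d$. So, with probability at least $1-2de^{-y}$,
$$\pm N\preceq t(2S+I)+(y/t)I .$$
Multiply by $\Pi_\tau$ on both sides, integrate the tail over $y$, and use (10). This yields
$$\mathbb E_\Theta\big[\mathbf 1_{\mathcal T}\,\|\Pi_\tau(v-\mathcal C\Theta)\Pi_\tau\|^2\big]\le\mathcal O\Big(\frac{m\log d}k\Big)=\mathcal O(\eta_0d).\tag{12}$$

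### A.4 Averaging over $W$

The formula in (8) defines $Q_\Theta$ for all $\Theta$. For $\tau\in\mathcal T$, let $R_Z(\tau)=\mathbb E_WQ_{Z+wW}(\tau)$. Gaussian integration gives the form stated in the lemma, with
$$u_\tau=(I+w^2\mathcal C)^{-1}v,\qquad K_\tau=\mathcal C(I+w^2\mathcal C)^{-1}.$$
In particular, $0\preceq K_\tau\preceq\kappa I$ and $\operatorname{tr}K_\tau\le4000m$.

Let $\|Z\|_F\le d$ and $\Theta=Z+wW$. If $\|W\|_F\le d^5$, then $\|\Theta\|_F\le\rho$ and A.1–A.3 apply. For larger $W$ we use the following bounds, valid on $\mathcal T$:
$$Q_\Theta(\tau)\le P_0(\tau)e^{d^4\|\Theta\|_F},\qquad\|v-\mathcal C\Theta\|_F\le d^4(1+\|\Theta\|_F).$$
Since $\Pr[\|W\|_F>d+y]\le e^{-y^2/2}$, these $W$ contribute only $o(1)$ to
$$\mathbb E_W\sum_{\tau\in\mathcal T}Q_\Theta(\tau)\big(1+\|v-\mathcal C\Theta\|_F^2\big).$$

Now (3) follows from (8), (11), the total variation bound in A.1, and the fact that $\|\Theta\|_F\le2d$ with probability $1-o(1)$.

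For (4), note that $u_\tau-K_\tau Z=\nabla_Z\log R_Z(\tau)$ is the average of $v-\mathcal C\Theta$ over $W$ with weight $Q_\Theta(\tau)/R_Z(\tau)$. Jensen's inequality, (8) and (12) complete the proof. ∎

## B Proof of Lemma 5

Split the $d\times j$ matrix with columns $g_1,\dots,g_j$ into its rows $G_V$ along $V$ and its rows $G_\perp$ along $V^\perp$. Let $T=G_VG_V^\top$. Choose an orthogonal matrix $O$, depending only on $G_V$, such that $G_VO=(T^{1/2},0)$. Then $G_\perp O=(\Xi,G)$ is standard Gaussian and independent of $G_V$. Multiplying by $O$ leaves $Z$ unchanged, which proves the first claim.

The density $f_j(T)$ equals, up to a factor independent of $j$,
$$\frac{(\det T)^{j/2}}{2^{jr/2}\prod_{i=0}^{r-1}\Gamma((j-i)/2)} .$$
Therefore, with $y_i=(k-i)/2$,
$$\frac{f_k^2}{f_{k-1}f_{k+1}}=\prod_{i=0}^{r-1}\frac{\Gamma(y_i-\frac12)\,\Gamma(y_i+\frac12)}{\Gamma(y_i)^2}.$$
We have $y_i-\frac12\ge(k-r)/2\ge\frac12$, and $(\log\Gamma)''(y)\le1/y+1/y^2\le3/y$ for $y\ge\frac12$. So the logarithm of each factor is at most $3/(2(k-r))$. As $r\le k-r$, the product is at most $e^{3/2}<5$. ∎

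## C Proof of Lemma 6

All gradients are taken within the range of $\Pi$, and all measures live on its ball of radius $2\sqrt d$. Define
$$q(g)=\|K^{1/2}Y(g)\|_F,\qquad q_0=\frac{\sqrt d}{16\sqrt\kappa},\qquad\mathcal A=\{g:q(g)\le q_0\}.$$
We will show that $\nu$ puts at least half its mass on $\mathcal A$, where it is proportional to a strongly log-concave measure.

**A moment bound.** Let $\pi\propto e^{-U}$, where $U$ is even and $U-\|g\|^2/4$ is convex. Then $\pi$ has mean zero, and Lemma 2 gives $\mathbb E_\pi gg^\top\preceq2\Pi$. Hence $\|\mathbb E_\pi Y\|_F^2\le4$. For $E\in\mathbb S$, Lemma 2 also gives
$$\operatorname{Var}_\pi\langle E,Y\rangle\le\frac8d\,\mathbb E_\pi\|Eg\|^2\le\frac{16}d\|E\|_F^2 .$$
Summing over an eigenbasis of $K$, we get, for small $\eta$ and large $d$,
$$\mathbb E_\pi q^2\le4\kappa+\frac{16}d\operatorname{tr}K\le\frac{q_0^2}4.\tag{13}$$

**The mass of $\mathcal A$.** Bound (13) applies to $\gamma$, and $q$ is $4\sqrt\kappa$-Lipschitz on the ball. By Lemma 2,
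$$\gamma(\mathcal A^c)\le e^{-q_0^2/(128\kappa)}.$$
Next, $\nabla_g\psi(Y(g))=\frac2{\sqrt d}\Pi(N_0-KY(g))\Pi g$. The hypothesis and Lemma 2 therefore give $\mathrm{KL}(\nu\|\gamma)\le8\eta d$. Data processing for the indicator of $\mathcal A$ yields
$$\nu(\mathcal A^c)\le\frac{8\eta d+\log2}{q_0^2/(128\kappa)}\le\frac12$$
for small $\eta$ and large $d$.

**A log-concave extension.** By Markov's inequality, $\|\Pi(N_0-KY(g))\Pi\|\le\sqrt d/16$ with $\nu$-probability at least $1-256\eta>1/2$. So some $g\in\mathcal A$ has this property. For that $g$ we also have $\|KY(g)\|_F\le\sqrt\kappa\,q_0=\sqrt d/16$. It follows that
$$\|\Pi N_0\Pi\|\le\sqrt d/8 .$$
Define
$$U(g)=\max_{E\in\mathbb S,\ \|E\|_F\le q_0}\Big\{\frac{\|g\|^2}2-\frac{g^\top(N_0-K^{1/2}E)g}{\sqrt d}-\frac{\|E\|_F^2}2\Big\}.$$
For each such $E$ we have $\|\Pi(N_0-K^{1/2}E)\Pi\|\le\sqrt d/4$. Thus $U-\|g\|^2/4$ is a maximum of convex functions, and $U$ is even. So (13) applies to $\pi\propto e^{-U}$, and $\pi(\mathcal A)\ge3/4$.

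On $\mathcal A$ the maximum is attained at $E=K^{1/2}Y(g)$, where $U(g)=\|g\|^2/2-\psi(Y(g))$. Hence $\nu(\cdot\mid\mathcal A)=\pi(\cdot\mid\mathcal A)$. Under this conditional law, $\mathbb Egg^\top\preceq\frac43\cdot2\Pi\preceq3\Pi$. The conditional mean $\bar Y$ of $Y(g)$ therefore satisfies $\|\bar Y\|_F^2\le9$.

**Inserting two columns.** We have $\psi(Y+Y')=\psi(Y)+\psi(Y')-\langle Y,KY'\rangle$. Restrict the integral defining $z_2$ to $\mathcal A\times\mathcal A$, and let $g,g'$ be independent draws from $\nu(\cdot\mid\mathcal A)$. By Jensen's inequality,
$$z_2\ \ge\ z_1^2\,\nu(\mathcal A)^2\;\mathbb E\,e^{-\langle Y(g),KY(g')\rangle}\ \ge\ \frac{z_1^2}4\,e^{-\langle\bar Y,K\bar Y\rangle}\ \ge\ \frac{z_1^2}4\,e^{-9\kappa}.\qquad∎$$
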